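# Real Royal Road Functions with Optimal Optimization Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real royal road function is easy for a genetic algorithm and exponentially hard without crossover. Storch and Wegener (2004) constructed such functions for the steady-state (2+1)GA, including one with expected optimization time $O(n^6)$. We determine how far this time can be reduced. Call a function on $\{0,1\}^n$ *$k$-hard* if every unary unbiased black-box algorithm finds an optimum within $t$ evaluations with probability at most $t2^{-k}$. For each constant $\varepsilon>0$, large $n$, and $1\le k\le(1-\varepsilon)n$, we construct a $k$-hard function that the (2+1)GA optimizes in expected time $O(k)$ from every initial population. The hidden constant depends on $\varepsilon$. The same three-valued function works for uniform and one-point crossover, with or without the rejection of duplicates. Conversely, the randomly initialized (2+1)GA needs expected time $\Omega(k+n\log(n/(n-k+1)))$ on every $k$-hard function. Thus linear time is possible where unary unbiased algorithms need $\Omega(2^{(1-\varepsilon)n})$ evaluations. Exponential hardness excludes sublinear time, and hardness $2^{n-o(n)}$ excludes linear time.

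## 1 Introduction and History

Genetic algorithms (GAs) differ from other randomized search heuristics mainly in their use of crossover. One way to measure the value of this operator is to look for functions $f:\{0,1\}^n\to\mathbb R$ that a simple GA maximizes quickly while algorithms restricted to mutation do not. Such functions are known to exist. We ask how small the optimization time of the GA on them can be.

The search for examples began with the royal road functions of Mitchell, Forrest, and Holland (1992), which turned out not to need crossover. Jansen and Wegener (2005) proved the first exponential gaps. Their *real* royal road functions are optimized in expected time $O(n^4)$ with one-point crossover and $O(n^3)$ with uniform crossover, using populations of linear size.

Storch and Wegener (2004) reduced the population to two individuals, which are required to be different. For both crossover operators they obtained a success probability of $1-O(1/n)$ within $O(n^2)$ steps. In their constructions reliability costs time: a failure probability of $O(n^{-j})$ takes $O(n^{j+1}\log n)$ steps, and their bound on the expected time is $O(n^6)$. The latter is proved for one-point crossover. For uniform crossover they report a polynomial bound without presenting the construction.

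Later work has extended the scope of such results. Dang, Opris, and Sudholt (2024) treat two objectives. They prove upper bounds of $O(n^3)$ and $O(n^4)$ with crossover, and lower bounds of $2^{\Omega(n)}$ for elitist algorithms with any unbiased mutation operator. Opris (2025) treats many objectives. All these constructions first collect parents at a large Hamming distance and then recombine them (see also Sudholt (2018)). We know of no earlier exponential gap where the GA needs only linear time.

Our functions work differently. Both individuals stay close together on one large plateau, where crossover gives their random walk a small constant drift. The direction of this drift cannot be detected with mutations and fitness values alone. It is known in population genetics that recombination changes the distribution of a population on a plateau (Szöllősi and Derényi (2008)). The effect studied there favors points with many neutral neighbors, a property that mutations can detect.

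Section 2 describes the algorithms. In Section 3, we prove a lower bound for the (2+1)GA on all $k$-hard functions (Theorem 1). The new functions are defined in Section 4 and shown to be $k$-hard (Proposition 3). Section 5 establishes the drift (Lemma 6). In Section 6, we derive an expected optimization time of $O(k)$ for $k\le(1-\varepsilon)n$ and constant $\varepsilon>0$ (Theorem 8). This matches the lower bound on the whole range.

## 2 The Steady-State (2+1)GAs and Their Competitors

The algorithm of Storch and Wegener (2004) keeps a population $(x,y)$ and repeats the following step.

1. Take $x$, $y$, or $\mathrm{crossover}(x,y)$, each with probability $1/3$. Flip each bit independently with probability $1/n$ to obtain $z$.
2. *Duplicate test:* if $z\in\{x,y\}$, discard $z$ and end the step.
3. Delete a worst element of $x,y,z$, breaking ties uniformly at random.

Uniform crossover takes each bit from a random parent. One-point crossover chooses one of the $n-1$ cuts and the order of the parents uniformly at random. We consider both operators, each with and without the duplicate test, and speak of *the four (2+1)GAs*. Random initialization chooses $x$ and $y$ uniformly, subject to $x\ne y$ if the test is used.

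We describe the randomness of a step by an *instruction*. It consists of the choice of operator, a *mask* that names the parent of each bit, the set of flipped positions, and the tie-breaking decisions. In a step without crossover the mask is constant. The individual that is deleted in a three-way tie is the *victim*. Instructions are independent and identically distributed.

The competitors are the *unary unbiased* algorithms of Lehre and Witt (2012). We use the characterization of Doerr, Doerr, and Yang (2018, Lemma 1). Such an algorithm starts with a uniform search point. In each step it selects an earlier point and a radius, using only its own randomness and the fitness values seen so far. It then evaluates a uniform point at that Hamming distance from the selected one.

This class allows arbitrary population sizes, adaptive mutation rates, restarts, and non-elitist selection. It does not allow the inspection of genotypes, as in a duplicate test. For the two GAs without this test, crossover is therefore the only ability that the competitors lack.

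A function is *$k$-hard* if, for all $t$, every unary unbiased algorithm finds an optimum within $t$ evaluations with probability at most $t2^{-k}$. The expected optimization time of these algorithms is then at least $2^{k-1}$.

## 3 A Lower Bound for All Real Royal Roads

Taking $t=1$ shows that a $k$-hard function has at most $2^{n-k}$ optima. Nothing more is needed for the lower bound. Its proof adapts two known arguments: counting selection outcomes (Teytaud and Gelly (2006)) and counting untouched bits (Droste, Jansen, and Wegener (2002)).

**Theorem 1.** *Let $f$ have at most $2^{n-k}$ optima, $1\le k\le n$. With random initialization, each of the four (2+1)GAs has an expected optimization time of*
$$\Omega\Big(k+n\log\frac n{n-k+1}\Big).$$

*Proof.* Fix $x\oplus y$ for the initial population, and fix all instructions. Then $x$ is still uniform. Each step has at most three selection outcomes. Hence all points evaluated within $t$ steps belong to a list of at most $3^t+1$ points $x\oplus c$, where the strings $c$ do not depend on $x$. The success probability is at most $(3^t+1)2^{-k}$, which gives the bound $\Omega(k)$. If $n/(n-k+1)\le64^2$, the second term of the claim is $O(k)$ and we are done.

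Otherwise, let $t:=\lfloor(n-1)\ln(n/(64(n-k+1)))\rfloor$. Let $I$ be the set of positions where the initial individuals agree and that are not flipped within $t$ steps. For independent initial individuals, $|I|$ is binomially distributed with mean
$$(n/2)(1-1/n)^t\ge32(n-k+1).$$
By Chebyshev's inequality, $|I|<16(n-k+1)$ has probability at most $1/8$. Conditioning on $x\neq y$ at most doubles this.

All evaluated points agree with $x$ on $I$. Given $I$, the probability that some optimum does so is at most $2^{n-k-|I|}$. Thus the success probability within $t$ steps is at most $1/2$. □

## 4 Real Royal Roads Consisting of One Plateau

We first describe the idea. Most of the string is divided into blocks. Each block has a constant number of data variables and a head that moves on a ring. The aim is to set almost all data variables to zero. A data variable can change only while the head is at its station.

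Each edge of the ring has an upward direction. Behind a station, this direction points onward if the data variable is 0 and back to the station if it is 1. A head that prefers upward moves therefore erases the data. The preference is produced by crossover, with the help of a few registers shared by all blocks.

To hide the data from mutation, every head move is available in several versions, whose effects on certain parities cover all possibilities. This device is borrowed from the construction of nonlinear perfect codes by Vasil'ev (1962).

Fix $\varepsilon\in(0,1)$. Choose $\eta\in(0,1/2)$ with binary entropy at most $\varepsilon/8$. Further integer constants $R,Q,L,m,K,b_0$ will be chosen in this order, depending only on $\varepsilon$. We require that $Q\ge32R/\varepsilon$, that $L,m\ge2$ are powers of two, and that $b_0\ge K$. The dimension $n$ is large compared with all of them.

**The ring.** Let $N:=2Lm=2^\kappa$. The cyclic reflected Gray code identifies the positions $p\in\mathbb Z_N$ with the strings $(u_0,\dots,u_{\kappa-1})$. One of the two ring edges at $p$ changes $u_0$. The other changes $u_{a(p)}$ for some $a(p)\ge1$.

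Let $\mathrm{code}(p)\in\{0,1\}^\nu$, where $\nu:=\lceil\log_2\kappa\rceil+1$, consist of the binary representation of $a(p)$ and the parity of all $u_a$ with $a\notin\{0,a(p)\}$. For $0\le j<m$, the position $p_j:=(2j+1)L$ is *station $j$*. The path from $p_j$ to $p_j+L$ is *belt $j$*.

**One block.** A block has Boolean *data variables* $d_0,\dots,d_{m-1}$ and Boolean *control variables*. Each control variable has a direction and a label.

- Direction $0$ has one variable for each label in $\{0,1\}^\nu\times\{0,1\}\times\{0,1\}$.
- Each direction $1,\dots,\kappa-1$ has four variables, one for each label with first component $0^\nu$.

Let $u_a$ be the parity of the variables of direction $a$. This defines the head position $p$. Let $(\alpha,\beta,\gamma)$ be the XOR of the labels of all control variables with value 1. The *check* of the block is
$$\varphi:=\Big(\alpha\oplus\mathrm{code}(p),\ \ \beta\oplus\bigoplus_{j:\,p_j\ne p}d_j\Big).$$
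Its *height* in $\mathbb Z_4$ is $p+2d_j$ if $p$ is an odd position on belt $j$, and $p$ otherwise.

A block has $M=m+O(\log(Lm))$ variables. We choose $m$ so large that $m\ge(1-\varepsilon/8)M$.

**The string.** Given $1\le k\le(1-\varepsilon)n$, let
$$b:=\max\Big\{b_0,\Big\lceil\frac k{(1-\varepsilon/8)m}\Big\rceil\Big\},\qquad \lambda:=\Big\lfloor\frac{(1-\varepsilon/2)n}{bM}\Big\rfloor .$$
Then $b=O(k)$ and $bM\le(1-3\varepsilon/4)n+b_0M$. Hence $\lambda\ge1$ and
$$n/(8m)\le b\lambda\le n/m. \tag{1}$$
The bit positions have three roles.

- *Registers.* Cut the string into periods of length $Q$. The first $4R$ positions of each complete period form $2R$ adjacent pairs, one for each of the registers $G_1,\dots,G_R,H_1,\dots,H_R$.
- *Memory.* After position $\lceil\varepsilon n/8\rceil$, the next $bM\lambda$ non-register positions form $b$ consecutive blocks. Each variable is the parity of its own $\lambda$ bits. The memory ends before position $(1-\varepsilon/8)n$.
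- *Free positions.* These are all others. There are at least $\varepsilon n/4$ of them.

The blocks are divided into $K$ *classes* according to their number modulo $K$.

Let $g_r$ and $h_r$ be the parities of $G_r$ and $H_r$, and write $g:=g_1$ and $h:=h_1$. Let $g'$ be the parity of the left members of the pairs of $G_1$. Let $w\in\mathbb Z_4$ be the sum of all heights, $s:=w\bmod2$, and $\Gamma$ the XOR of the values $\gamma$ of all blocks. With $F(w):=\lfloor w/2\rfloor\bmod2$, define
$$v:=\Gamma\oplus g'\oplus gF(w).$$
Note that $F(w+2)=F(w)\oplus1$. Four values of $(s,g,h)$ are called *corners*:
$$A:=100,\qquad B:=010,\qquad C:=000,\qquad D:=111.$$
The corner $C$ is adjacent to $A$ and $B$, while $D$ is adjacent to no corner.

The *plateau* $P$ consists of the points with the following properties.

1. In each class, the XOR of the checks is zero.
2. $g_1=\dots=g_R$ and $h_1=\dots=h_R$.
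3. $(s,g,h)$ is a corner.
4. $v=0$.

The *target* $T$ consists of the points where at most $\eta mb$ data variables equal 1. Our function is
$$f_{n,k}(x):=\begin{cases}2&\text{if }x\in T,\\1&\text{if }x\in P-T,\\0&\text{otherwise.}\end{cases}$$
Until it first evaluates a point of $T$, an algorithm behaves as on the indicator function of $P$. *From now on all algorithms run on this indicator function*, and we study the time until they hit $T$.

At a given search point, a memory position is *legal* if flipping it preserves the check of its block. All other memory positions are *illegal*.

**Lemma 2.** *The legal flips in a block are the following.*

*(a) Each of the two head moves along the ring is realized by two control variables, exactly one of which changes $\Gamma$. The move from $p$ to $p+1$ changes $w$ by $-1$ if its edge lies on a belt $j$ with $d_j=1$, and by $+1$ otherwise. The reverse move has the opposite effect.*

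*(b) If $p=p_j$, then $d_j$ can be flipped. This changes neither $w$ nor $\Gamma$.*

*Proof.* In direction 0, the first two label components can compensate any change of the check, and the third is arbitrary. A flip in direction $a(p)$ preserves $\mathrm{code}(p)$, and again exactly one value of the second label component preserves the check. A flip in any other direction changes $a(p)$ or the parity in $\mathrm{code}(p)$, and no label compensates this.

Both ends of a belt are even. So each belt edge has exactly one end whose height contains the term $2d_j$, and other edges have none. This proves (a). Part (b) and the illegality of all other data flips are immediate from the definitions. □

We call a legal move *up*, *down*, or *neutral* if it changes $w$ by $+1$, $-1$, or $0$.

For the hardness proof we use *equitable partitions*. These are partitions of the hypercube where the number of neighbors that a point has in any cell depends only on its own cell (Godsil (1993)). Their use for aggregating the effects of mutation is well established (Rowe, Vose, and Wright (2005), Wilson (2026)).

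**Proposition 3.** *The function $f_{n,k}$ is $k$-hard.*

*Proof.* Put two points in the same cell if they agree in $p$ and $\varphi$ for every block, in all $g_r$ and $h_r$, and in $v$. Since $s$ is determined by the head positions, $P$ is a union of cells. We check that the partition is equitable.

- Group the control variables of a block by direction and first label component. The four variables of a group lead to the same new $p$ and the same new first component of $\varphi$, both determined by the cell. They produce each combination of $v$ and the second component of $\varphi$ once.
- Flipping $d_j$ changes the second component of $\varphi$ if and only if $p\ne p_j$. It changes $v$ if and only if $g=1$ and $p$ is an odd position on belt $j$.
- Flips in $G_1$ change $g$ and produce both values of $v$ equally often.
- Flips in another register change only its parity. Free flips change nothing.

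The distance-$r$ matrix of the hypercube is a polynomial in its adjacency matrix. Therefore, for every $r$, the number of points of a given cell at distance $r$ from $x$ also depends only on the cell of $x$.

Consider a unary unbiased algorithm. We claim that, conditioned on its choices and on the cells of all points evaluated so far, each of these points is uniform in its cell. This holds for the first point. The next choice depends only on the conditioning and on fresh randomness. The distribution of the cell of the new point depends on the parent only through its cell, so revealing it does not affect the distribution of the earlier points. Finally, all points of the new cell have equally many points of the parent's cell at the chosen distance. Hence the new point is uniform in its cell, and the claim follows by induction.

The tuple $(u_0,\dots,u_{\kappa-1},\alpha,\beta,\gamma)$ is a surjective linear function of the control bits of a block. For given data and register bits, a cell prescribes the $u_a$, $\alpha$, and $\beta$ of each block, and $\Gamma$. Thus all assignments of the $mb$ data variables are equally frequent in each cell. By the entropy bound for binomial sums, $T$ occupies a fraction of at most $2^{-(1-\varepsilon/8)mb}\le2^{-k}$ of each cell. A union bound finishes the proof. □

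## 5 The Drift Caused by Crossover

Fix one of the four (2+1)GAs. A population is *settled* if both individuals lie in $P$ and differ only in free positions.

An instruction is a *reset* if it mutates one individual without crossover, flips exactly one bit, this bit is free, and the victim is the other individual. Resets have a probability $\rho$ with $\varepsilon/50\le\rho\le2/9$. If both individuals lie in $P$, a reset leaves a settled population. This is also true when the duplicate test discards the offspring.

**Lemma 4.** *From every population, a settled population is reached in an expected number of $O(1)$ steps.*

*Proof.* Any point can be moved into $P$ as follows. Flip one bit in each register of odd parity. In each class, choose any block and flip a variable of direction 0 that makes the XOR of the checks zero. Use the third label component of the last flip to obtain $v=0$. The result has corner $A$ or $C$.

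These are at most $K+2R$ flips, and by (1) there are $\Omega(n)$ choices for each. So a step creates a point of $P$ with probability $\Omega(1)$. With probability $\Omega(1)$, the next step flips only one free bit of an individual in $P$ and leaves a settled population. □

A *round* is a sequence of steps up to and including the next reset. A *phase* consists of $J$ rounds, for a constant $J$ chosen below.

We study the fate of a single legal flip in the following *idealized experiment*. Start with a settled population. The terms legal and illegal refer to this population throughout.

- The instructions are conditioned on containing exactly one flip of a legal position, namely of position $i$. This is the *marked flip*.
- Every step that flips an illegal position discards its offspring.
- The marked flip is declared to preserve the checks, to change $w$ by $\Delta\in\{-1,0,1\}$, and to change $\Gamma$ by $c\in\{0,1\}$.

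The marked flip *survives* if the final population carries it. The distribution of the instructions, apart from the position of the marked flip, does not depend on $i$.

Let $\xi:=i/n\in[\varepsilon/8,1-\varepsilon/8]$ and
$$\theta:=\Big(\frac{|G_1|}{n-1}\Big)^{2R},\qquad
\chi:=\begin{cases}2^{-R}&\text{for uniform crossover,}\\[2pt] \dfrac{\xi^{R+1}+(1-\xi)^{R+1}}{R+1}&\text{for one-point crossover.}\end{cases}$$
Then $\theta\ge Q^{-2R}$ and $2^{-R}/(R+1)\le\chi\le1/(R+1)$.

In the rest of this section, hidden constants depend on $\varepsilon$ but not on the other parameters, and $o(\cdot)$ refers to $R\to\infty$. We always take $Q$ large in terms of $R$, and $n$ large in terms of $Q$. Errors that vanish as $n\to\infty$ are therefore absorbed in $o(\chi\theta)$.

**Lemma 5.** *Consider the idealized experiment for one round, with $c$ uniformly random. The survival probability for $\Delta=+1$ minus that for $\Delta=-1$ is at least $-o(\chi\theta)$. If the initial corner is not $D$ and $R$ is large enough, it is $\Omega(\chi\theta)$.*

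*Proof.* We show that the two probabilities cancel exactly for most instruction sequences, and then identify the main contribution of the others.

*Step 1: eight runs for each instruction sequence.* Exchange the two members of each pair of $G_1$ in all sets of flipped positions and, for uniform crossover, in all masks. This preserves the distribution of the instructions. For one-point crossover we disregard the event that a cut divides a pair of $G_1$ containing a flipped position. It has probability $O(1/n)$. Otherwise, the exchange has the same effect as complementing $v$ at all points where $g$ differs from its initial value.

Initial values carry the index 0. Let $\mu\in\{0,1\}$ indicate whether a point carries the marked flip, so that $s=s_0\oplus\mu$. By the above we may introduce a uniform bit $\tau$ and evaluate points with
$$v=(g'\oplus g_0')\oplus\mu c\oplus\tau(g\oplus g_0)\oplus gF(w_0+\mu\Delta)\oplus g_0F(w_0). \tag{2}$$
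For an instruction sequence $\omega$, let $\sigma(\omega;\Delta,c,\tau)$ be the indicator of survival, and let
$$Z(\omega):=\frac14\sum_{c,\tau}\big(\sigma(\omega;+1,c,\tau)-\sigma(\omega;-1,c,\tau)\big).$$
We have to estimate $\mathrm E(Z)$. Changing the sign of $\Delta$ adds $g\mu$ to (2).

*Step 2: exact cancellation.* Suppose that some $G_r$ receives no flip, or that each $G_r$ receives exactly one flip but not all in the same step. Then every offspring with property 2 of the plateau has $g=g_0$. In the second case this follows by induction, since no flip of these registers is ever accepted. The term $g\mu$ is compensated by replacing $c$ with $c\oplus g_0$. Hence $Z(\omega)=0$.

Suppose that the same holds for the registers $H_r$. Then only corners with $h=h_0$ matter. If $h_0=1$, this is the initial corner $D$, where $\mu=0$. If $h_0=0$, these corners satisfy $gs=0$, that is, $g\mu=gs_0$. For $s_0=0$ this term vanishes. For $s_0=1$ we have $g_0=0$, and the term is compensated by complementing $\tau$. Again $Z(\omega)=0$.

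The length of a round has geometric tails. So the probability of more than $2R$ register flips is at most $Q^{-2R-1}$ times a constant depending on $\varepsilon$ and $R$. For large $Q$ this is at most $4^{-R}\theta=o(\chi\theta)$.

We call the remaining sequences *regular*. In these, each register receives exactly one flip, all flips of the $G_r$ occur in one step, and all flips of the $H_r$ occur in one step. We speak of three *groups* of flips: the marked flip $S$, and the groups $G$ and $H$ of $R$ flips each. They toggle $s$, $g$, and $h$.

Let $q\ge1/4$ be the probability that a step flips no legal position and no register position. Then $\rho\le2q/9$. Prescribe the number $\ell$ of steps before the reset and the steps of the three groups, say $e\le 3$ different steps. Without conditioning, this pattern has probability
$$\frac\theta{n-1}\,q^e(q-\rho)^{\ell-e}\rho .$$
The event on which we condition has probability $\Theta(1/n)$. So in our experiment the pattern has probability
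$$\Theta\big(\theta(q-\rho)^\ell\big),\qquad\text{where }7/36\le q-\rho\le1-\varepsilon/50. \tag{3}$$
Given the pattern, the register flips are independent and uniform in their registers, and the masks of crossover steps have their usual distribution.

*Step 3: rare masks.* A mask *separates* two groups if it takes the positions of one entirely from $x$ and those of the other entirely from $y$. It *splits* a group if it uses both parents on it. A step is *special* if its mask separates two groups. A regular sequence is *bad* if it has two special steps, or a special step that splits no group.

A crossover separates $S$ from $G$ with probability $\chi$, up to an error vanishing with $n$. For one-point crossover, this holds because each register flip lies to the left of a cut at $\zeta n$ with probability tending to $\zeta$, and
$$\int_0^\xi\zeta^R\,d\zeta+\int_\xi^1(1-\zeta)^R\,d\zeta=\chi.$$
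The same calculation gives the following upper bounds, also with $G$ and $H$ interchanged.

| Event | Uniform | One-point |
|---|---|---|
| A crossover separates $G$ from $H$ | $2\cdot4^{-R}$ | $2\cdot4^{-R}$ |
| A crossover separates $S$ from both $G$ and $H$ | $4^{-R}$ | $(1-\varepsilon/8)^R\chi$ |
| Two given crossovers both separate $S$ from $G$ | $\chi^2$ | $2\chi/(R+2)$ |
| The first separates $S$ from $G$, the second $S$ from $H$ | $\chi^2$ | $\chi^2$ |

For the third row, both cuts must lie on the same side of $i$, and we use
$$\int_0^\xi\!\!\int_0^\xi\min(\zeta,\zeta')^R\,d\zeta\,d\zeta'=\frac{2\xi^{R+2}}{(R+1)(R+2)}.$$
All entries are $o(\chi)$. There are at most $\ell^3$ patterns of length $\ell$ and at most $\ell^2$ pairs of steps. By (3), bad sequences have probability $o(\chi\theta)$.

*Step 4: an alternating sum.* Let $\omega$ be regular and not bad. An offspring carrying a nonempty proper part of a group is not in $P$. Ignoring free positions and discarded steps, we identify every other offspring with its *vertex* $(s,g,h)$.

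Now (2) is a function of $(s,g)$, and the four corners represent the four values of $(s,g)$. Let $U$ be the set of corners with $v=0$. It contains the initial corner. Together with $\omega$, it determines the run.

The bit $c$ toggles $v$ where $s\ne s_0$, and $\tau$ toggles it where $g\ne g_0$. The XOR of the four values of $v$ is $F(w_0+\Delta)\oplus F(w_0)$. So the eight choices of $(\Delta,c,\tau)$ produce each of the eight possible sets $U$ once. For $\Delta=+1$, the size of $U$ is even if $s_0=0$ and odd if $s_0=1$. Let $s(\omega,U)$ be the final value of $s$. The indicator of survival is $s(\omega,U)$ if $s_0=0$ and $1-s(\omega,U)$ if $s_0=1$. In both cases,
$$Z(\omega)=\frac14\sum_U(-1)^{|U|}s(\omega,U). \tag{4}$$

A run *meets* a corner if it starts there or creates it in a step without illegal flips. It is *complete* if it meets all four corners. For an incomplete run, toggling the membership in $U$ of the first corner that is not met leaves the run unchanged. Hence incomplete runs cancel in pairs in (4).

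*Step 5: the complete runs.* Call the result of a crossover, before mutation, a *recombinant* if it is a vertex different from both parents. This requires a special step. A crossover that splits a group in which the parents differ cannot be repaired by mutation, since each group is flipped only once.

Without a recombinant, each new corner arises from an earlier one by flipping groups. Three new corners would need three steps that flip one group each. This is impossible, since $D$ is adjacent to no corner.

So a complete run has a recombinant in its only special step. The mask of this step splits $G$ or $H$. The parents must agree in that group and differ in the other two. Therefore they are $\{B,D\}$ or $\{A,B\}$.

Suppose they are $\{B,D\}$. Since $D$ and another corner have been met without a recombinant, some earlier step flipped at least two groups. So at most two steps flip groups. The possible recombinants $110$ and $011$ are not corners. Thus at most two new corners are met, a contradiction.

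Hence the parents are $\{A,B\}$, and $S$ and $G$ were flipped earlier. Before the special step, groups flipped together are inherited together. Since $A$ and $B$ agree in $h$, the step that flips $H$ flips no other group.

Consider the first step after which both $D$ and another corner have been met. Its offspring differs from both parents in $h$, so this step flips $H$. No two corners differ only in $h$, so the point before mutation was not a corner. It must be the recombinant $110$.

Thus the special step turns $\{A,B\}$ into $110$ and then into $D$. No new corner is met later, so $C$ was met before. It follows that $S$ and $G$ were flipped in different steps. Then $A$ and $B$ can both have entered the population only if $C\in U$.

Call $\omega$ *productive* if it has a complete run. We have shown that its complete runs are those for $U=\{A,B,C\}$ and $U=\{A,B,C,D\}$, which agree until $D$ is created. For productive $\omega$,
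$$Z(\omega)=\tfrac14\big(s(\omega,\{A,B,C,D\})-s(\omega,\{A,B,C\})\big).$$
For all other regular sequences that are not bad, $Z(\omega)=0$.

*Step 6: the productive sequences.* Condition on productivity and on the instructions up to the special step, except for the victim of that step. This victim is uniform. The later steps flip no group and are not special. Their distribution is invariant under exchanging the roles of $x$ and $y$.

Let $(x,y)$ be the population after the special step. Every accepted offspring now has the corner of $x$ or of $y$. Translation by $x\oplus y$ maps the remaining run from $(x,y)$ to the run from $(y,x)$ with the same instructions. It preserves acceptance and the outcomes of duplicate tests, and it exchanges the two corners. By the invariance, each of the two corners is the final one with probability $1/2$.

If $D\notin U$, the population remains $\{A,B\}$, and the expected final value of $s$ is $1/2$. If $D\in U$, the population becomes $\{A,B\}$, $\{B,D\}$, or $\{A,D\}$ with probability $1/3$ each, and this expectation is $2/3$. Hence
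$$\mathrm E(Z\mid\text{productive})=1/24.$$
This proves the first claim.

If the initial corner is $A$, $B$, or $C$, two mutation steps that flip $S$ and $G$ in a suitable order, with suitable parents and victims, lead through $C$ to the population $\{A,B\}$. Let the third step be a crossover that yields $110$ and whose mask splits $H$, followed by the flip of $H$. Let the fourth step be a reset, and let no illegal position be flipped. Such a sequence is productive. By (3) and Step 3, these sequences have probability $\Omega(\chi\theta)$. This proves the second claim. □

Now perform the idealized experiment for a whole phase, still with only one legal flip. Let $r_+(i)$ and $r_-(i)$ be the survival probabilities for $\Delta=+1$ and $\Delta=-1$, with $c$ uniform. Let $r_0(i)$ be half the survival probability for $\Delta=c=0$.

**Lemma 6.** *There are $R,Q,J$ and $\delta\in(0,1)$, depending only on $\varepsilon$, such that for large $n$, every settled population, and every legal position $i$,*
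$$r_+(i)-r_-(i)\ge\delta\qquad\text{and}\qquad r_0(i)\ge\delta.$$
*These constants work for all choices of $L,m,K,b_0$.*

*Proof.* The round containing the marked flip is uniformly distributed among the $J$ rounds, and survival is decided in this round. The rounds before it are independent rounds conditioned on having no legal flip.

Consider such a round. To enter $D$, it has to change both $g$ and $h$. By the arguments of Step 2, this has probability at most $c_2\theta$. It leaves $D$ with probability at least $c_1\theta$. Indeed, it suffices that one mutation flips one bit of each register, using the member of a pair of $G_1$ that gives $v=0$, and that the offspring is accepted and is the parent of an immediate reset. The constants $c_1,c_2>0$ do not depend on $R$ or $Q$.

Among $J$ such rounds, let $V$ be the expected number that start outside $D$. The number of exits from $D$ exceeds the number of entries by at most one, so
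$$c_1\theta(J-V)\le c_2\theta V+1.$$
For $J:=\lceil2Q^{2R}/c_1\rceil$ this gives $V/J\ge c_1/(2c_1+2c_2)$. By Lemma 5,
$$r_+(i)-r_-(i)\ge(V/J)\,\Omega(\chi\theta)-o(\chi\theta).$$
For large $R$, this is $\Omega(2^{-R}Q^{-2R}/(R+1))$.

A neutral marked flip survives if its round consists of an accepted mutation of this bit alone and a reset from the offspring. This has probability $\Omega(1)$. □

## 6 Optimal Optimization Time for the (2+1)GAs

We now fix $R,Q,J$, and $\delta$ so that Lemma 6 holds for all four algorithms. The bias $\delta$ is tiny, and the survival probabilities vary with the block and with time. We need a potential function that works for all values allowed by Lemma 6.

For $0\le o<N$, let
$$\psi_1(o):=\frac om-2\min\{o,L\}-\frac3\delta,$$
$$\psi_0(o):=\begin{cases}3\delta^{-3}\Big(1-(1-\delta)^o-\dfrac oL\big(1-(1-\delta)^L\big)\Big)&\text{if }o\le L,\\[4pt] 0&\text{otherwise.}\end{cases}$$
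The potential of a block is
$$\psi:=\sum_{j=0}^{m-1}\psi_{d_j}\big((p-p_j)\bmod N\big).$$
Given numbers $r_+,r_-,r_0$, the *gain* of a block is the sum of the changes of $\psi$ over its two or three legal moves. Up moves have weight $r_+$, down moves have weight $r_-$, and a neutral move has weight $r_0$.

**Lemma 7.** *A legal move changes $\psi$ by $O(\delta^{-2})$, independently of $L$ and $m$. If $r_+,r_-,r_0\in[0,1]$ satisfy $r_+-r_-\ge\delta$ and $r_0\ge\delta$, then a block with $\zeta m$ data variables equal to 1 has a gain of at least $\delta\zeta-3/(\delta^3L)$.*

*Proof.* A neutral move increases $\psi$ by $3/\delta$ if it erases a one. Otherwise it decreases $\psi$ by $3/\delta$.

First consider the terms with $d_j=1$, together with a neutral move that erases a one. A step from $p$ to $p+1$ increases each of these terms by $1/m$, except that on belt $j$ term $j$ changes by $1/m-2$. By Lemma 2, an up move therefore increases their sum by $2-\zeta$ on a belt with $d_j=1$, and by $\zeta$ elsewhere. There are three cases.

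- At a station with $d_j=1$, both head moves are down moves. The contribution is $-2r_-+3r_0/\delta\ge1$.
- At the other end of such a belt, both head moves are up moves. The contribution is $2r_+\ge2\delta$.
- Everywhere else, there are one up move and one down move, with changes of the same absolute value, which is at least $\zeta$. The contribution is at least $\delta\zeta$.

So this part always contributes at least $\delta\zeta$.

Now consider the terms with $d_j=0$, together with a neutral move that creates a one. Only a belt containing the head matters, and there is at most one. Let $p=p_j+o$ with $0\le o\le L$. For $o<L$,
$$\psi_0(o+1)-\psi_0(o)=3\delta^{-2}(1-\delta)^o-c',\qquad c':=\frac{3(1-(1-\delta)^L)}{\delta^3L}.$$
Here $0\le c'\le\min\{3\delta^{-2},\,3/(\delta^3L)\}$. Again there are three cases.

- For $o=0$, the contribution is $r_+(3\delta^{-2}-c')-3r_0/\delta\ge-c'$.
- For $0<o<L$, it is
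$$3\delta^{-2}(1-\delta)^{o-1}\big(r_+(1-\delta)-r_-\big)-c'(r_+-r_-)\ge-c'.$$
- For $o=L$, it is at least $-3\delta^{-2}(1-\delta)^{L-1}\ge-3/(\delta^3L)$, since $L\delta(1-\delta)^{L-1}\le1$.

Adding the two parts proves the bound on the gain. All the changes listed are $O(\delta^{-2})$. □

**Theorem 8.** *For every $\varepsilon\in(0,1)$, the constants of the construction and a constant $c_\varepsilon$ can be chosen such that the following holds for all $n\ge c_\varepsilon$ and $1\le k\le(1-\varepsilon)n$. The function $f_{n,k}$ is $k$-hard, and each of the four (2+1)GAs optimizes it from every initial population in expected time at most $c_\varepsilon k$.*

*Proof.* Hardness is Proposition 3. Choose $L\ge6/(\delta^4\eta)$, and let $\Psi$ be the sum of the potentials of all blocks. Consider a phase that starts with a settled population outside $T$. We show that the expected increase of $\Psi$ is at least a positive constant. In the following estimates, hidden constants do not depend on $m$, $K$, or $b$.

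Let $X$ be the number of flips of legal positions in the phase, and $Y$ the number of flips of memory positions. A *collision* is a pair of flips in the same class, in one step or in different steps.

By (1) and Lemma 2, there are at most $5n/m$ legal positions. A class has at most $2n/K$ positions. Given the times of the resets, the other instructions are independent, and each has a density of at most $9/7$ with respect to an unconditioned instruction. The length of a phase has bounded moments. Counting pairs and triples of flips therefore gives
$$\mathrm E\big(X(X-1)\big)=O(m^{-2}),\qquad \mathrm E\big(Y\cdot\mathbf 1_{\text{collision}}\big)=O(1/K). \tag{5}$$

Without a collision, every step that flips an illegal position violates property 1 of the plateau, and its offspring is rejected. Moreover, each block receives at most one flip. So the change of $\Psi$ is the sum of the changes caused by the surviving legal flips, and it is $O(X)$ by Lemma 7. If $X=1$, the phase agrees with the idealized experiment, with the true values of $\Delta$ and $c$. With a collision, $\Psi$ changes by $O(LmY)$, since $|\psi|=O(Lm)$.

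By (5), we may therefore count only phases with $X=1$ and evaluate them by the idealized experiment. The total error is $O(m^{-2})+O(Lm/K)$.

Let $\pi$ be the probability that $X=1$ and that a given legal position is flipped. It is the same for all legal positions. We have $\pi=\Omega(1/n)$, as the phase may consist of this flip and $J$ resets.

A block spans $O(n/b)$ positions. Moving the marked flip within its block, with $\Delta$ and $c$ fixed, affects the experiment only if a cut of one-point crossover falls into the block. This has probability $O(1/b)$. Up to this error, we may use the values $r_+(i),r_-(i),r_0(i)$ of one legal position $i$ for the whole block.

By Lemma 2, each head move is realized by $\lambda$ positions with $c=0$ and $\lambda$ positions with $c=1$. A neutral move is realized by $\lambda$ positions. Hence a block contributes $2\lambda\pi$ times its gain, up to an error of $O(\lambda\pi/b)$. Outside $T$, the average of $\zeta$ over all blocks exceeds $\eta$. By Lemmas 6 and 7 and the choice of $L$, the average gain is at least $\delta\eta/2$. So the expected increase of $\Psi$ is at least
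$$2\lambda b\pi\big(\delta\eta/2-O(1/b)\big)-O(m^{-2})-O(Lm/K).$$
By (1), the first term is $\Omega(1/m)$ for large $b$. We choose $m$, then $K$, and then $b_0$ large enough. The expected increase is then at least a positive constant that depends only on $\varepsilon$.

With all constants fixed, $\Psi$ ranges over an interval of length $O(b)$. By the additive drift theorem (He and Yao (2004)), the expected number of phases until one starts in $T$ is at most this length divided by the drift, which is $O(b)$. The lengths of the phases are independent and identically distributed with mean $J/\rho=O(1)$. Wald's equation and Lemma 4 give an expected optimization time of $O(b)=O(k)$. □

Since the bound holds for every initial population, Markov's inequality can be applied repeatedly. The failure probability after $O(jk)$ steps is at most $2^{-j}$. For $k=(1-\varepsilon)n$, a failure probability of $O(1/n)$ is reached within $O(n\log n)$ steps, and $O(n^2)$ steps give a failure probability of $2^{-\Omega(n)}$.

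## Conclusions

For constant $\varepsilon>0$ and $1\le k\le(1-\varepsilon)n$, the smallest expected optimization time of the randomly initialized (2+1)GA on a $k$-hard function is $\Theta(k)$. In particular, the best possible time on a function that is exponentially hard for unary unbiased algorithms is $\Theta(n)$. One function attains this bound for both crossover operators and from all initial populations. The GA does not need a duplicate test for this, nor parents that are far apart.

The functions are artificial, they rely on random tie-breaking, and the constant $c_\varepsilon$ is very large. Theorem 1 shows that it must grow at least like $\log(1/\varepsilon)$. The best possible dependence on $\varepsilon$ remains open, as does the optimal time for $k=n-o(n)$.

## References

Dang, D.-C., Opris, A., and Sudholt, D. (2024). Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. Artificial Intelligence 330. arXiv:2301.13687.

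Doerr, B., Doerr, C., and Yang, J. (2018). Optimal parameter choices via precise black-box analysis. arXiv:1807.03403.

Droste, S., Jansen, T., and Wegener, I. (2002). On the analysis of the (1+1) evolutionary algorithm. Theoretical Computer Science 276, 51–81.

Godsil, C.D. (1993). *Algebraic Combinatorics.* Chapman and Hall.

He, J. and Yao, X. (2004). A study of drift analysis for estimating computation time of evolutionary algorithms. Natural Computing 3, 21–35.

Jansen, T. and Wegener, I. (2005). Real royal road functions — where crossover provably is essential. Discrete Applied Mathematics 149, 111–125.

Lehre, P.K. and Witt, C. (2012). Black-box search by unbiased variation. Algorithmica 64, 623–642.

Mitchell, M., Forrest, S., and Holland, J.H. (1992). The royal road for genetic algorithms: Fitness landscapes and GA performance. Proc. of the First European Conference on Artificial Life. MIT Press.

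Opris, A. (2025). Many objective problems where crossover is provably essential. arXiv:2412.18375.

Rowe, J.E., Vose, M.D., and Wright, A.H. (2005). State aggregation and population dynamics in linear systems. Artificial Life 11, 473–492.

Storch, T. and Wegener, I. (2004). Real royal road functions for constant population size. Technical Report CI-167/04, SFB 531, University of Dortmund.

Sudholt, D. (2018). The benefits of population diversity in evolutionary algorithms: A survey of rigorous runtime analyses. arXiv:1801.10087.

Szöllősi, G.J. and Derényi, I. (2008). The effect of recombination on the neutral evolution of genetic robustness. arXiv:0804.3279.

Teytaud, O. and Gelly, S. (2006). General lower bounds for evolutionary algorithms. Proc. of PPSN IX, 21–31. Springer.

Vasil'ev, Yu.L. (1962). On nongroup close-packed codes. Problemy Kibernetiki 8, 337–339.

Wilson, D.A. (2026). Exact quotients of evolutionary search under selection and mutation. arXiv:2612.20140.
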